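\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Pk}{\mathcal{P}_{\K_k}}
\newcommand{\Pks}{\mathcal{P}_{\K_k}^\Omega}
\newcommand{\xb}{\breve{x}}
\newcommand{\rb}{\breve{r}}
\newcommand{\vb}{\breve{v}}
\newcommand{\eb}{\breve{e}}
\newcommand{\pb}{\breve{p}}
\newcommand{\Vb}{\breve{V}}
\newcommand{\Hb}{\breve{H}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Energy Norm Bounds for Randomized Orthogonal Projection Methods on Positive Definite Systems}
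\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.}
We study the energy norm of the error of randomized orthogonal projection methods for symmetric positive definite systems, in exact arithmetic. Timsit, Grigori and Balabanov bounded this error through two coefficients that depend on the sketch. For a Gaussian sketch with any number $\ell\ge k$ of rows, we give matching probabilistic upper and lower bounds at a prescribed iteration $k$, in terms of $\ell$ and the conjugate gradient (CG) history alone. We deduce that, at a fixed confidence level and up to constant factors, the worst relative error over systems of condition number $\kappa$ is
$\big(1+\frac{k\sqrt\kappa}{\kappa+\ell-k}\big)^{1/2}\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^k$.
For an arbitrary subspace embedding of fixed distortion $\epsilon<1$, the best iterate up to step $k$ satisfies the classical CG bound up to a factor $\mathcal O\big((1+k/\sqrt\kappa)^{1/2}\big)$. We also find the smallest quasi-optimality constant that depends only on $\epsilon$ and $\kappa$.

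\section{Introduction}

Consider a large linear system
\begin{align}\label{system}
Ax=b,
\end{align}
where $A\in\R^{n\times n}$ is symmetric positive definite (SPD) with condition number $\kappa$. Started from zero, a Krylov solver picks its $k$-th estimate in
\begin{align*}
\K_k:=\mathrm{Span}\{b,Ab,\dots,A^{k-1}b\}.
\end{align*}
The conjugate gradient (CG) method picks the vector $\xb_k$ whose residual $\rb_k=b-A\xb_k$ is orthogonal to $\K_k$. This choice minimizes the $A$-norm (energy norm) of the error, and it satisfies~\cite{saad}
\begin{align}\label{cgbound}
\|x-\xb_k\|_A\le 2\rho^k\|x\|_A,\qquad \rho:=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}.
\end{align}

\textit{Random sketching} lowers the cost of orthogonalization by measuring angles between the short vectors $\Omega u$, where $\Omega\in\R^{\ell\times n}$ is drawn at random and $\ell$ is the \textit{sampling size}. A \textit{randomized orthogonal projection method} (ROPM), such as the randomized full orthogonalization method (FOM), returns the vector $x_k\in\K_k$ whose sketched residual is orthogonal to $\Omega\K_k$. This vector does not minimize the energy norm of the error. We ask how far it is from $\xb_k$, and what remains of~\eqref{cgbound}.

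The sketched Galerkin condition comes from model reduction~\cite{nouy}. It entered Krylov methods in~\cite{brgs,nt,gs}, following the randomized Gram--Schmidt process of~\cite{rgs}; a survey is given in~\cite{survey}. The work closest to ours is that of Timsit, Grigori and Balabanov~\cite{tgb}, who proved two energy norm bounds. If $\Omega$ is an $\epsilon$-embedding of $\K_{k+1}+\mathrm{Span}\{x\}$ and $\epsilon\sqrt\kappa<1$, then
\begin{align}\label{tgb1}
\|x-x_k\|_A\le\frac{1+\epsilon\sqrt\kappa}{1-\epsilon\sqrt\kappa}\,\|x-\xb_k\|_A .
\end{align}
With the usual sketches this hypothesis asks for $\ell$ of order at least $k\kappa$. Their main theorem removes the restriction on $\epsilon$ and reads
\begin{align}\label{tgb2}
\|x-x_k\|_A\le\big(1+\alpha_k^2\beta_k^2\big)^{\frac12}\|x-\xb_k\|_A .
\end{align}
The coefficients $\alpha_k,\beta_k$, recalled in~\eqref{alphabeta}, depend on the realization of $\Omega$ and are left uncontrolled when $\ell=\mathcal O(k)$, so no convergence rate follows in that regime. The experiments of~\cite{tgb} nevertheless show the rate of CG, interrupted by spikes.

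Later work has approached the method from other sides. Sketching modifies the projected matrix by a rank-one term~\cite{nt,ckn,pss}. The algorithm of~\cite{gkss} cancels this term and recovers $\xb_k$, at the price of an unsketched least-squares problem. Zhou and Tisseur~\cite{zt} use the law of this term under Gaussian sketching to study Ritz values. As for residuals, sketched FOM and sketched GMRES are related in the same way as FOM and GMRES~\cite{bgs}, so the argument of Chen and Meurant~\cite{cm} applies to them. After converting residuals into errors, it gives for an $\epsilon$-embedding of $\K_{k+1}$
\begin{align}\label{known}
\min_{j\le k}\|x-x_j\|_A\le\Big(\frac{1+\epsilon}{1-\epsilon}\,(k+1)\,\kappa\Big)^{\frac12}\|x-\xb_k\|_A .
\end{align}
This bound concerns only the best iterate, and combined with~\eqref{cgbound} it loses a factor $\sqrt{(k+1)\kappa}$.

Our main result, Theorem~\ref{thm:main}, determines the size of the error at a prescribed iteration $k$, for every SPD system and every Gaussian sketch with $\ell\ge k$ rows. Let
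\begin{align}\label{sigmaintro}
\sigma_k^2:=\frac{\sum_{j=0}^{k-1}\|\rb_j\|^{-2}\big(\|x-\xb_j\|_A^2-\|x-\xb_k\|_A^2\big)}{(\ell-k)\|\rb_k\|^{-2}+\sum_{j=0}^{k}\|\rb_j\|^{-2}} .
\end{align}
Then each of the two inequalities
\begin{align}\label{mainintro}
\|x-\xb_k\|_A^2+\frac{\delta^2}{36}\,\sigma_k^2\;\le\;\|x-x_k\|_A^2\;\le\;\|x-\xb_k\|_A^2+\frac{36}{\delta^2}\,\sigma_k^2
\end{align}
holds with probability at least $1-\delta$. In contrast with~\eqref{tgb2}, the estimate is two-sided and $\sigma_k$ is deterministic. The power of $\delta$ in the upper bound cannot be improved.

From~\eqref{mainintro} we obtain the randomized counterpart of~\eqref{cgbound}. In the same Gaussian setting, with probability at least $1-\delta$,
\begin{align}\label{rateintro}
\|x-x_k\|_A\le\frac{49}{\delta}\,\Phi\,\rho^k\|x\|_A,\qquad
\Phi:=\Big(1+\frac{k\sqrt\kappa}{\kappa+\ell-k}\Big)^{\frac12}\le\Big(1+\frac{k}{\sqrt\kappa}\Big)^{\frac12}.
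\end{align}
For every $k$ and $\kappa$ we construct a system for which the reverse inequality holds, with $\delta/17$ in place of $49/\delta$, for each $\ell\ge k$. Thus $\Phi$ is, up to constants, the worst-case price of Gaussian sketching. In particular, for a fixed accuracy and confidence level, $\mathcal O(\sqrt\kappa)$ iterations suffice even without oversampling.

We also prove results that require nothing of $\Omega$ but the embedding property, and so cover structured sketches. For every $\epsilon<1$, the best iterate up to step $k$ satisfies~\eqref{cgbound} up to the factor $4\big(\frac{1+\epsilon}{1-\epsilon}(1+k/\sqrt\kappa)\big)^{1/2}$. We turn~\eqref{tgb2} into an identity, and we replace the constant in~\eqref{tgb1} by the optimal one, which is $1+\mathcal O(\epsilon^2\kappa)$ as $\epsilon^2\kappa\to0$. We do not prove~\eqref{mainintro} or~\eqref{rateintro} for non-Gaussian sketches.

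Section~\ref{sec:prelim} collects the facts on CG and on sketching that we need. Section~\ref{sec:ropm} compares the randomized estimates with those of CG and proves~\eqref{mainintro}. Section~\ref{sec:rate} derives the convergence rates, and Section~\ref{sec:extremal} builds the systems that establish sharpness.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}

As in~\cite{tgb}, a breve marks quantities of the deterministic method, while $x_j$ and $r_j=b-Ax_j$ belong to the randomized one. We write $\|\cdot\|$ for the Euclidean norm and $\|u\|_B^2=\ip{Bu}{u}$ for an SPD matrix $B$, so that $\|x-y\|_A=\|b-Ay\|_{A^{-1}}$. The extreme eigenvalues of $A$ are $\lmin$ and $\lmax$, and $\Pk$ is the orthogonal projector onto $\K_k$.

The following assumptions hold throughout. The matrix $A$ is SPD and arithmetic is exact. We set $\K_0=\{0\}$ and $x_0=\xb_0=0$; another initial guess is handled by translation. The index $k\ge1$ is fixed and $\dim\K_{k+1}=k+1$, which means that CG has not terminated at step $k$. In particular $\kappa>1$.

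\subsection{Standard Krylov methods}

We use the following classical properties of CG~\cite[Chapter 6]{saad}. For $j\le k+1$, the residuals $\rb_0,\dots,\rb_{j-1}$ form an orthogonal basis of $\K_j$. We put $\vb_{j+1}=\rb_j/\|\rb_j\|$, $\Vb_j=[\vb_1,\dots,\vb_j]$ and $\Hb_j=\Vb_j^tA\Vb_j$. The eigenvalues of $\Hb_j$ lie in $[\lmin,\lmax]$, and
\begin{align}\label{respoly}
\rb_j=\pb_j(A)b,\qquad \pb_j(\lambda)=\det\big(I-\lambda\Hb_j^{-1}\big),\qquad \pb_0=1 .
\end{align}
With $\eb_j:=\|x-\xb_j\|_A$, the orthogonality $\rb_j\perp\K_j$ gives
\begin{align}\label{pyth}
\|x-y\|_A^2=\eb_j^2+\|y-\xb_j\|_A^2\quad(y\in\K_j),\qquad
\ip{\rb_i}{A^{-1}\rb_j}=\eb_{\max(i,j)}^2 .
\end{align}
Our bounds are written in terms of
\begin{align*}
m_j:=\|\rb_j\|^{-2},\qquad M_j:=\sum_{i=0}^jm_i,\qquad \tau_j:=\sum_{i=0}^{j-1}m_i\big(\eb_i^2-\eb_j^2\big),
\end{align*}
and of the weighted mean $E_k$ of the CG errors,
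\begin{align}\label{mean}
E_k^2:=\frac1{M_k}\sum_{j=0}^km_j\eb_j^2=\eb_k^2+\frac{\tau_k}{M_k},\qquad \eb_k\le E_k\le\eb_0=\|x\|_A .
\end{align}
The next lemma gathers elementary facts. Its first item contains the well-known relation between Galerkin and minimal residual norms~\cite{cg96}.

\begin{lemma}\label{lem:cg}
Let $s:=\sum_{j=0}^km_j\rb_j$, so that $\|s\|^2=M_k$.
\begin{enumerate}
\item For $j\le k$, a vector $r\in\K_{j+1}$ belongs to $b-A\K_j$ if and only if $\ip sr=1$. Consequently $\min_{y\in\K_k}\|b-Ay\|=M_k^{-1/2}$.
\item For $1\le j\le k$, the diagonal entries of $\Hb_j^{-1}$ are $m_i\ip{\rb_i}{\xb_j}=m_i(\eb_i^2-\eb_j^2)$, $0\le i<j$. Consequently $\tau_j=\tr\Hb_j^{-1}$.
\item We have $\sum_{i,j=0}^km_im_j\eb_{\max(i,j)}^2\le M_k/\lmin$, $\;m_k\eb_k^2\ge1/\lmax$, and $M_k\le\kappa m_k$.
\end{enumerate}
\end{lemma}
\begin{proof}
The affine space $b-A\K_j$ has dimension $j$ and contains the independent vectors $\rb_0,\dots,\rb_j$, so it consists of their affine combinations. Since $\ip s{\sum_ic_i\rb_i}=\sum_ic_i$, the first item follows.

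For $i<j$ we have $\Vb_j^tA(\xb_j-\xb_i)=\Vb_j^t(\rb_i-\rb_j)=\Vb_j^t\rb_i$, hence $\Vb_j\Hb_j^{-1}\Vb_j^t\rb_i=\xb_j-\xb_i$. Taking the inner product with $m_i\rb_i$, and using $\rb_i\perp\xb_i$ and~\eqref{pyth}, gives the second item.

The double sum in the third item equals $\ip s{A^{-1}s}\le M_k/\lmin$. It is at least $M_k^2\eb_k^2$, so $M_k\eb_k^2\le1/\lmin$. Finally $m_k\eb_k^2=\ip{\vb_{k+1}}{A^{-1}\vb_{k+1}}\ge1/\lmax$, and these two inequalities give $M_k\le\kappa m_k$.
\end{proof}

\subsection{Random sketching}

For $0<\epsilon<1$, we call $\Omega\in\R^{\ell\times n}$ an \textit{$\epsilon$-embedding} of a subspace $\mathcal V$ if
\begin{align}\label{embedding}
|\ip{\Omega u}{\Omega v}-\ip uv|\le\epsilon\|u\|\,\|v\|\qquad\text{for all }u,v\in\mathcal V .
\end{align}
We write $u\perp^\Omega\mathcal V$ when $\Omega u\perp\Omega\mathcal V$. If $\Omega$ is injective on $\K_k$, the sketched projector is $\Pks=\Vb_k(\Omega\Vb_k)^\dagger\Omega$, and $\Pks u$ is the only vector of $\K_k$ with $u-\Pks u\perp^\Omega\K_k$. At step $k$ the sketch will act only through the vector
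\begin{align*}
g=(g_0,\dots,g_{k-1})^t:=(\Omega\Vb_k)^\dagger\Omega\vb_{k+1}.
\end{align*}
A \textit{Gaussian sketch} has independent $\mathcal N(0,1/\ell)$ entries and is drawn independently of $A$ and $b$. The law of $g$ is then known~\cite[Theorem 1]{aar}, see also~\cite[Proposition 2.1]{zt}. We include the short argument.

\begin{lemma}\label{lem:student}
Let $\Omega$ be a Gaussian sketch with $\ell\ge k$, and let $\nu=\ell-k+1$. Then $\Omega$ is almost surely injective on $\K_k$, and $g$ has the law of $-z/\chi$, where $z\sim\mathcal N(0,I_k)$ and $\chi>0$ are independent and $\chi^2$ is chi-squared with $\nu$ degrees of freedom.
\end{lemma}
\begin{proof}
The matrix $G=\sqrt\ell\,\Omega\Vb_k$ and the vector $\sqrt\ell\,\Omega\vb_{k+1}$ are independent and standard Gaussian, and $G$ has full column rank almost surely. For a unit vector $w$, conditionally on $G$, the variable $\ip wg$ is centered normal with variance $w^t(G^tG)^{-1}w$. By rotation invariance, the reciprocal of this variance is distributed as the squared distance from one column of $G$ to the span of the others, that is, as $\chi^2$. So $g$ and $-z/\chi$ have the same one-dimensional marginals, and hence the same law.
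\end{proof}

\section{Randomized Orthogonal Projection Methods}\label{sec:ropm}

This section leads to Theorem~\ref{thm:main}. We begin by writing the randomized estimate as an affine combination of the CG iterates.

\begin{definition}
The \textit{ROPM estimate} at step $j$ is a vector $x_j\in\K_j$ such that $b-Ax_j\perp^\Omega\K_j$.
\end{definition}

Such a vector may fail to exist even when $\Omega$ is an $\epsilon$-embedding (see the end of Section~\ref{sec:extremal}), so we keep track of existence. The following lemma restates the rank-one structure of~\cite{nt,ckn,pss} in the basis of CG residuals.

\begin{lemma}\label{lem:affine}
Let $\Omega$ be injective on $\K_k$, and let $d:=\sqrt{m_k}-\sum_{j<k}g_j\sqrt{m_j}$. Then $x_k$ exists if and only if $d\ne0$. In that case it is unique, and
\begin{align}\label{affine}
r_k=\frac{\vb_{k+1}-\Pks\vb_{k+1}}{d},\qquad
x_k-\xb_k=\frac1d\sum_{j=0}^{k-1}g_j\sqrt{m_j}\,(\xb_k-\xb_j).
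\end{align}
Moreover, for any nonzero $q\in\K_{k+1}$ with $q\perp^\Omega\K_k$,
\begin{align}\label{cosine}
\frac{|\ip q{A^{-1}\vb_{k+1}}|}{\|q\|_{A^{-1}}\|\vb_{k+1}\|_{A^{-1}}}=
\begin{cases}\eb_k/\|x-x_k\|_A&\text{if $x_k$ exists,}\\0&\text{otherwise.}\end{cases}
\end{align}
\end{lemma}
\begin{proof}
The vectors of $\K_{k+1}$ that are sketched orthogonal to $\K_k$ are the multiples of
\[
\vb_{k+1}-\Pks\vb_{k+1}=\sqrt{m_k}\,\rb_k-\sum_{j<k}g_j\sqrt{m_j}\,\rb_j .
\]
The inner product of this vector with $s$ is $d$. By Lemma~\ref{lem:cg}, one of its multiples is a residual exactly when $d\neq0$, and the multiplier is then $1/d$. The residual $r_k$ is thus an affine combination of the $\rb_j$, and $x_k$ is the same combination of the $\xb_j$. This proves~\eqref{affine}.

By~\eqref{pyth}, the identity $\ip q{A^{-1}\rb_k}=\eb_k^2\ip sq$ holds for $q=\rb_0,\dots,\rb_k$, hence on $\K_{k+1}$. The left side of~\eqref{cosine} therefore equals $\eb_k|\ip sq|/\|q\|_{A^{-1}}$. This vanishes if $x_k$ does not exist, and otherwise $r_k=q/\ip sq$.
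\end{proof}

\subsection{Quasi-optimality conditions}

We first extract from the embedding property the best constant that it can give at a single step.

\begin{proposition}\label{prop:sharp}
Let $\Omega$ be an $\epsilon$-embedding of $\K_{k+1}$, and let $\eta:=\epsilon/(1+\sqrt{1-\epsilon^2})$. If $\kappa\eta^2<1$, or equivalently $\epsilon<2\sqrt\kappa/(\kappa+1)$, then $x_k$ exists and
\begin{align}\label{sharp}
\|x-x_k\|_A\le\frac{1+\kappa\eta^2}{1-\kappa\eta^2}\,\|x-\xb_k\|_A .
\end{align}
\end{proposition}
\begin{proof}
Let $v=\vb_{k+1}$ and let $q$ be the unit vector in the direction of $v-\Pks v$, so that $\ip qv>0$. For $y=\Pk q$ we have $\|y\|^2=\ip qy-\ip{\Omega q}{\Omega y}\le\epsilon\|y\|$. The angle between $q$ and $v$ is therefore at most $\arcsin\epsilon$. Since $\eta=\tan(\frac12\arcsin\epsilon)$, this means $\|q-v\|\le\eta\|q+v\|$. Hence
\[
R:=\frac{\|q-v\|_{A^{-1}}}{\|q+v\|_{A^{-1}}}\le\eta\sqrt\kappa<1,
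\]
and
\[
0<\frac{1-\kappa\eta^2}{1+\kappa\eta^2}\le\frac{1-R^2}{1+R^2}
=\frac{2\ip q{A^{-1}v}}{\|q\|_{A^{-1}}^2+\|v\|_{A^{-1}}^2}
\le\frac{\ip q{A^{-1}v}}{\|q\|_{A^{-1}}\|v\|_{A^{-1}}} .
\]
We conclude by~\eqref{cosine}.
\end{proof}

The comparison of angles in this proof is Wielandt's inequality in its half-angle form~\cite{bh}. Whenever~\eqref{tgb1} applies we have $\kappa\eta^2<\kappa\epsilon^2<\epsilon\sqrt\kappa$, so~\eqref{sharp} is strictly stronger. Proposition~\ref{prop:sharpex} shows that neither its constant nor its threshold can be improved.

We turn to~\eqref{tgb2}, whose coefficients are defined in~\cite[Theorem 3.1]{tgb} by
\begin{align}\label{alphabeta}
\alpha_k=\frac{\ip{x-\xb_{k-1}}{\Pk A\vb_k}}{\ip{x-\xb_{k-1}}{\Pks A\vb_k}},\qquad
\beta_k=\|\Pks\vb_{k+1}\|_{A^{-1}}\frac{\ip{\vb_{k+1}}{A\vb_k}\ip{\vb_k}{\xb_k}}{\eb_k}.
\end{align}

\begin{proposition}\label{prop:identity}
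If $\Omega$ is injective on $\K_k$ and $x_k$ exists, then $\alpha_k=\sqrt{m_k}/d$ and
\begin{align*}
\|x-x_k\|_A^2=\big(1+\alpha_k^2\beta_k^2-(1-\alpha_k)^2\big)\|x-\xb_k\|_A^2 .
\end{align*}
\end{proposition}
\begin{proof}
We start as in~\cite{tgb}. The space $A\K_{k-1}$ is fixed by both projectors and is orthogonal to $x-\xb_{k-1}$. Taking the inner product of $\Pk A\xb_k=\Pks Ax_k=b$ with $x-\xb_{k-1}$ gives
\[
\ip{\vb_k}{\xb_k}\ip{x-\xb_{k-1}}{\Pk A\vb_k}=\ip{\vb_k}{x_k}\ip{x-\xb_{k-1}}{\Pks A\vb_k}=\eb_{k-1}^2>0 .
\]
So $\alpha_k=\ip{\vb_k}{x_k}/\ip{\vb_k}{\xb_k}$. This equals $\sqrt{m_k}/d$ by~\eqref{affine}, because $\vb_k\perp\xb_j$ for $j<k$. Next, $\ip{\vb_{k+1}}{A\vb_k}\ip{\vb_k}{\xb_k}=\ip{\vb_{k+1}}{A\xb_k}=-\|\rb_k\|$, so $|\beta_k|\eb_k=\|\Pks\rb_k\|_{A^{-1}}$. By~\eqref{affine} we have $r_k=\alpha_k(\rb_k-\Pks\rb_k)$, that is,
\[
\alpha_k\Pks\rb_k=(\alpha_k-1)\rb_k+A(x_k-\xb_k).
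\]
The two terms on the right are $A^{-1}$-orthogonal. Hence $\alpha_k^2\beta_k^2\eb_k^2=(1-\alpha_k)^2\eb_k^2+\|x_k-\xb_k\|_A^2$, and~\eqref{pyth} ends the proof.
\end{proof}

This identity still depends on the realization of $\Omega$. To remove that dependence, we show that for a Gaussian sketch the numerator and the denominator of $x_k-\xb_k$ in~\eqref{affine}, after multiplication by $\chi$, can be replaced by their root mean squares, although they are correlated.

\begin{lemma}\label{lem:ratio}
Let $z,\chi,\nu$ be as in Lemma~\ref{lem:student} and $X=\chi/\sqrt\nu$. Let $w\in\R^k$ be a unit vector, let $B$ be a matrix with $k$ columns and $\|B\|_F=1$, and let $a,c>0$ satisfy $a^2+c^2=1$. Put $D=aX+c\ip wz$ and $Z=\|Bz\|/|D|$. Then for all $t>0$,
\[
\PP(Z\ge t)\le6/t,\qquad\PP(Z\le1/t)\le6/t .
\]
Moreover $\liminf_{t\to\infty}t\,\PP(Z\ge t)>0$.
\end{lemma}
\begin{proof}
We may assume $t>6$. Write $\xi=\ip wz$, and note that $D\ne0$ almost surely and $\EE D^2=1$.

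\textit{Upper tail.} Let $z'=z-\xi w$, $c_1=\|Bw\|$ and $c_2=(\EE\|Bz'\|^2)^{1/2}$, so that $c_1^2+c_2^2=1$. Let $W=\|Bz'\|/c_2$, with $W=0$ if $c_2=0$. Then $W$ is independent of $D$, $\EE W\le1$, and $\|Bz\|\le c_1|\xi|+c_2W\le\sqrt2\max(|\xi|,W)$. With $r=\sqrt2/t<1/4$ we get
\begin{align}\label{split}
\PP(Z\ge t)\le\PP(|D|\le rW)+\PP(|D|\le r|\xi|).
\end{align}
For $h>0$, integrating first in $\xi$ and then in $X$, and using $(1+y/\nu)^\nu\ge1+y$,
\[
\EE\,\ee^{-D^2/(2h^2)}=\frac h{\sqrt{h^2+c^2}}\Big(1+\frac{a^2}{\nu(h^2+c^2)}\Big)^{-\nu/2}\le\frac h{\sqrt{h^2+1}}\le h .
\]
Markov's inequality gives $\PP(|D|\le h)\le\sqrt\ee\,h$. By conditioning on $W$, the first term in~\eqref{split} is at most $\sqrt\ee\,r$.

The variable $T=\xi/X$ has the Student density
\[
f(y)=\frac{\EE X}{\sqrt{2\pi}}\Big(1+\frac{y^2}\nu\Big)^{-\frac{\nu+1}2}\le\frac1{\sqrt{2\pi}\,(1+y^2/2)},
\]
where we used $\EE X\le1$ and Bernoulli's inequality. The density of $a/T$ at $u\neq0$ is therefore
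\[
\frac a{u^2}f\Big(\frac au\Big)\le\frac a{\sqrt{2\pi}\,(u^2+a^2/2)}\le\sqrt{\frac2\pi}\,\frac1{\sqrt{u^2+a^2}} .
\]
The second event in~\eqref{split} is $|a/T+c|\le r$. If $|u+c|\le r$, the point $(u,a)$ is within distance $r$ of the unit vector $(-c,a)$, so $\sqrt{u^2+a^2}\ge1-r\ge3/4$. The second term is thus at most $\frac83\sqrt{2/\pi}\,r$. The two terms add up to less than $3.8\,r<6/t$.

\textit{Lower tail.} Diagonalizing $B^tB$ gives $\|Bz\|^2=\sum_i\theta_i\zeta_i^2$, where $\theta_i\ge0$, $\sum_i\theta_i=1$, and the $\zeta_i$ are the coordinates of $z$ in an orthonormal basis. By Markov's inequality and convexity,
\[
\PP(Z\le1/t)\le2\,\EE\frac{D^2}{D^2+t^2\|Bz\|^2}\le2\sum_i\theta_i\,\EE\frac{D^2}{D^2+t^2\zeta_i^2}.
\]
Write $D=\gamma_i\zeta_i+D_i$, where $|\gamma_i|\le1$, $D_i$ is independent of $\zeta_i$, and $\EE D_i^2\le1$. Then $D^2\le2\zeta_i^2+2D_i^2$, so with $h_i=\sqrt2|D_i|/t$,
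\[
\frac{D^2}{D^2+t^2\zeta_i^2}\le\frac2{t^2}+\frac{h_i^2}{h_i^2+\zeta_i^2}.
\]
The density of $\zeta_i$ is at most $(2\pi)^{-1/2}$, so the last term has expectation at most $\sqrt{\pi/2}\,\EE h_i\le\sqrt\pi/t$. Hence $\PP(Z\le1/t)\le4/t^2+2\sqrt\pi/t\le6/t$.

\textit{Last claim.} The variable $X$ has a continuous positive density $f_X$ on $(0,\infty)$. On the event $\{\xi<0,\ Bz\ne0\}$, which has probability $1/2$, we have $t\,\PP(Z\ge t\mid z)\to2a^{-1}\|Bz\|f_X(-c\xi/a)>0$ as $t\to\infty$. Fatou's lemma gives the claim.
\end{proof}

We can now prove the main result. In the notation of Section~\ref{sec:prelim}, the quantity~\eqref{sigmaintro} is
\begin{align}\label{sigma}
\sigma_k^2=\frac{\tau_k}{M_k+(\ell-k)m_k}=\frac{\tau_k}{M_{k-1}+\nu m_k},\qquad\nu=\ell-k+1 .
\end{align}

\begin{theorem}\label{thm:main}
Let $A$ be SPD, $\dim\K_{k+1}=k+1$, and let $\Omega$ be a Gaussian sketch with $\ell\ge k$ rows. Then $x_k$ exists almost surely. For every $\delta\in(0,1)$, each of the inequalities
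\begin{align}
\|x-x_k\|_A^2&\le\|x-\xb_k\|_A^2+(6/\delta)^2\sigma_k^2,\label{upper}\\
\|x-x_k\|_A^2&\ge\|x-\xb_k\|_A^2+(\delta/6)^2\sigma_k^2\label{lower}
\end{align}
holds with probability at least $1-\delta$. Furthermore,
\begin{align}\label{heavy}
\liminf_{t\to\infty}\;t\,\PP\big(\|x-x_k\|_A\ge t\big)>0 .
\end{align}
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:student}, the vector $g$ has a density, so $d\ne0$ almost surely. Substituting $g=-z/\chi$ in~\eqref{affine} shows that $x_k-\xb_k$ has the law of
\[
\frac{\sum_{j<k}z_j\sqrt{m_j}\,(\xb_j-\xb_k)}{\chi\sqrt{m_k}+\sum_{j<k}z_j\sqrt{m_j}} .
\]
Let $B$ have the columns $\sqrt{m_j/\tau_k}\,A^{1/2}(\xb_j-\xb_k)$, $0\le j<k$. By~\eqref{pyth}, $\|\xb_j-\xb_k\|_A^2=\eb_j^2-\eb_k^2$, so $\|B\|_F=1$. Set
\[
\Delta=(M_{k-1}+\nu m_k)^{\frac12},\qquad a=\frac{\sqrt{\nu m_k}}\Delta,\qquad c=\frac{\sqrt{M_{k-1}}}\Delta,\qquad w_j=\sqrt{\frac{m_j}{M_{k-1}}} .
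\]
In the notation of Lemma~\ref{lem:ratio}, the numerator has $A$-norm $\sqrt{\tau_k}\|Bz\|$ and the denominator equals $\Delta D$. Hence $\|x_k-\xb_k\|_A$ has the law of $\sigma_kZ$. Since $\|x-x_k\|_A^2=\eb_k^2+\|x_k-\xb_k\|_A^2$, that lemma with $t=6/\delta$ gives~\eqref{upper} and~\eqref{lower}, and its last claim gives~\eqref{heavy}.
\end{proof}

By~\eqref{mean} and~\eqref{sigma} we have $\eb_k^2+\sigma_k^2\le E_k^2$. Therefore~\eqref{upper} implies
\begin{align}\label{uppermean}
\|x-x_k\|_A\le\frac6\delta\,E_k .
\end{align}
With a constant independent of $\kappa$, $k$ and $\ell$, the Gaussian ROPM is thus as accurate as a weighted mean of the CG errors up to step $k$. A comparison with the last CG error alone is more expensive. Lemma~\ref{lem:cg} gives $\tau_k\le k/\lmin$ and $m_k\eb_k^2\ge1/\lmax$, so~\eqref{upper} implies
\begin{align}\label{gaussquasi}
\|x-x_k\|_A^2\le\Big(1+\frac{36}{\delta^2}\,\frac{k\kappa}{\ell-k+1}\Big)\|x-\xb_k\|_A^2 .
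\end{align}
We will see in Proposition~\ref{prop:gaussex} that the term $k\kappa/(\ell-k+1)$ is needed.

The spikes observed in~\cite{tgb} were attributed there to $\alpha_k$, whose analysis was left open. For a Gaussian sketch, Proposition~\ref{prop:identity} and Lemma~\ref{lem:student} show that $1/\alpha_k$ has the law of
\[
1+\frac{\|\rb_k\|}{\min_{y\in\K_{k-1}}\|b-Ay\|}\cdot\frac{T}{\sqrt{\ell-k+1}},
\]
where $T$ is a Student variable with $\ell-k+1$ degrees of freedom. A large $|\alpha_k|$ is therefore unlikely when the quotient of residual norms in this formula is small compared with $\sqrt{\ell-k+1}$. However, no sampling size suppresses spikes entirely: by~\eqref{heavy}, the error has infinite expectation, and the power of $\delta$ in~\eqref{upper} is optimal for every system.

\subsection{Randomized Arnoldi with an arbitrary embedding}

The mean $E_k$ also governs sketches that are not Gaussian. Beyond the threshold of Proposition~\ref{prop:sharp}, an embedding can spoil an individual step. The next theorem shows that it cannot spoil the weighted mean.

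\begin{theorem}\label{thm:mean}
Let $\Omega$ be an $\epsilon$-embedding of $\K_{k+1}$, with any $\epsilon<1$. Let $J\ni0$ be the set of indices $j\le k$ for which $x_j$ exists, and let $\omega_j=\|\Omega r_j\|^{-2}/\sum_{i\in J}\|\Omega r_i\|^{-2}$. Then
\begin{align}\label{meanbound}
\min_{j\in J}\|x-x_j\|_A^2\le\sum_{j\in J}\omega_j\|x-x_j\|_A^2\le\frac{1+\epsilon}{1-\epsilon}\,E_k^2 .
\end{align}
If $J=\{0,\dots,k\}$, the sum is also at least $\frac{1-\epsilon}{1+\epsilon}E_k^2$.
\end{theorem}
\begin{proof}
Let $V=[v_1,\dots,v_{k+1}]$ be the randomized Arnoldi basis: $v_1,\dots,v_j$ span $\K_j$ for each $j$, and $\Omega V$ has orthonormal columns. By~\eqref{embedding}, the squared singular values of $V$ lie between $(1+\epsilon)^{-1}$ and $(1-\epsilon)^{-1}$, so that
\begin{align}\label{frame}
\frac{\mathcal P_{\K_{k+1}}}{1+\epsilon}\preceq VV^t\preceq\frac{\mathcal P_{\K_{k+1}}}{1-\epsilon}.
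\end{align}
The vectors of $\K_{j+1}$ that are sketched orthogonal to $\K_j$ are the multiples of $v_{j+1}$. By Lemma~\ref{lem:cg}, $j\in J$ exactly when $\ip s{v_{j+1}}\ne0$, and then $r_j=v_{j+1}/\ip s{v_{j+1}}$. It follows that
\[
\sum_{j\in J}\frac1{\|\Omega r_j\|^2}=s^tVV^ts,\qquad
\sum_{j\in J}\frac{\|x-x_j\|_A^2}{\|\Omega r_j\|^2}=\sum_{j\in J}\|v_{j+1}\|_{A^{-1}}^2\le\tr\big(A^{-1}VV^t\big),
\]
with equality when $J=\{0,\dots,k\}$. On the other hand, $s^t\mathcal P_{\K_{k+1}}s=M_k$ and $\tr(A^{-1}\mathcal P_{\K_{k+1}})=\sum_{j\le k}m_j\eb_j^2=M_kE_k^2$. Both claims now follow from~\eqref{frame}.
\end{proof}

Since $m_j\eb_j^2\le1/\lmin$ and $M_k\eb_k^2\ge1/\lmax$, we have $E_k^2\le(k+1)\kappa\,\eb_k^2$, so~\eqref{meanbound} contains~\eqref{known}. The weights $\omega_j$ can be computed from the sketches. By convexity, the bound~\eqref{meanbound} also holds for the squared error of the vector $\sum_j\omega_jx_j$, so one need not know which iterate is best.

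\section{Convergence rate and randomization}\label{sec:rate}

Both~\eqref{uppermean} and~\eqref{meanbound} reduce the convergence of ROPMs to that of $E_k$, which we now estimate. Applying~\eqref{cgbound} term by term is not enough, because $E_k$ involves the early errors. Instead, we evaluate the residual polynomials at a point $t$ between $0$ and the spectrum. A large value of $\tau_j$ makes $\pb_j(t)$ exponentially small, and this compensates for its contribution to $E_k$.

\begin{lemma}\label{lem:shift}
For every $t\in(0,\lmin]$ and every real polynomial $p$ of degree at most $k$,
\begin{align*}
E_k^2\,p(t)^2\le\Big(\frac1\lmin+\frac1{2\ee t}\Big)\|p(A)b\|^2 .
\end{align*}
\end{lemma}
\begin{proof}
Let $N=M_kE_k^2=\sum_{i\le k}m_i\eb_i^2$. For $j\le k$ we have $N-\tau_j=\sum_{i\le k}m_i\eb_{\max(i,j)}^2\ge0$, and Lemma~\ref{lem:cg} gives $\sum_{j\le k}m_j(N-\tau_j)\le M_k/\lmin$. By~\eqref{respoly}, $\pb_j(t)$ is the product of the factors $1-t/\theta\in[0,\ee^{-t/\theta}]$ over the eigenvalues $\theta$ of $\Hb_j$. As $\tau_j=\tr\Hb_j^{-1}$, we get $0\le\pb_j(t)\le\ee^{-t\tau_j}$, which also holds for $j=0$. Using $\tau\ee^{-2t\tau}\le1/(2\ee t)$,
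\begin{align}\label{kernel}
N\sum_{j=0}^km_j\pb_j(t)^2\le\sum_{j=0}^km_j\Big[(N-\tau_j)+\tau_j\ee^{-2t\tau_j}\Big]\le M_k\Big(\frac1\lmin+\frac1{2\ee t}\Big).
\end{align}
Expand $p=\sum_jc_j\pb_j$. Then $\|p(A)b\|^2=\sum_jc_j^2/m_j$, and the Cauchy--Schwarz inequality gives $p(t)^2\le\|p(A)b\|^2\sum_jm_j\pb_j(t)^2$. Multiplying by $N/M_k$ and using~\eqref{kernel} proves the lemma.
\end{proof}

\begin{proposition}\label{prop:rate}
We have
\begin{align*}
E_k\le8\Big(1+\frac k{\sqrt\kappa}\Big)^{\frac12}\rho^k\|x\|_A\qquad\text{and}\qquad E_k\le\frac{\sqrt\lmax\,\|x\|}{k+1}.
\end{align*}
\end{proposition}
\begin{proof}
\textit{First bound.} Since $E_k\le\|x\|_A$, we may assume $\rho^k\le1/8$. Let
\[
\lambda(z)=\gamma(1-\rho z)(1-\rho/z),\qquad\gamma=\tfrac14\big(\sqrt\lmax+\sqrt\lmin\big)^2 .
\]
This function is affine in $z+1/z$. It maps the unit circle onto $[\lmin,\lmax]$, and it increases on $[\rho,1]$ from $0$ to $\lmin=\gamma(1-\rho)^2$. We define a polynomial $p$ of degree $k$, of generalized Faber type, by
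\[
p(\lambda(z))=\sum_{j=-k}^k\rho^{k-|j|}z^j .
\]
Comparing coefficients shows that
\[
(1-\rho z)(1-\rho/z)\,p(\lambda(z))=z^k(1-\rho z)+z^{-k}(1-\rho/z)-(1-\rho^2)\rho^k .
\]
For $|z|=1$ we have $|1-\rho z|=|1-\rho/z|=\sqrt{\lambda(z)/\gamma}\ge1-\rho$. Dividing by this number yields $\sqrt\lambda\,|p(\lambda)|\le2\sqrt\gamma\,(1+\rho^k)$ on $[\lmin,\lmax]$. As $b=Ax$,
\begin{align}\label{pnorm}
\|p(A)b\|^2\le4\gamma(1+\rho^k)^2\|x\|_A^2 .
\end{align}
Take $z_0=\rho(1+\frac1{2k})$ and $t=\lambda(z_0)$. Since $z_0^k\le\sqrt\ee\,\rho^k<1$, we have $\rho<z_0<1$, and so $0<t<\lmin$. Moreover, keeping only the terms $j\le0$ in the definition of $p$,
\begin{align}\label{pvalue}
t=\frac{\gamma(1-\rho z_0)}{2k+1}\ge\frac{\gamma(1-\rho)}{2k+1},\qquad
p(t)\ge z_0^{-k}\sum_{i=0}^k(\rho z_0)^i\ge\frac{1-\rho^{2k}}{\sqrt\ee\,\rho^k(1-\rho^2)} .
\end{align}
Inserting~\eqref{pnorm} and~\eqref{pvalue} in Lemma~\ref{lem:shift},
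\[
E_k^2\le\frac{4(1+\rho)^2}{(1-\rho^k)^2}\Big(\ee+\big(k+\tfrac12\big)(1-\rho)\Big)\rho^{2k}\|x\|_A^2 .
\]
The fraction is at most $16\cdot64/49$. Since $1-\rho\le2/\sqrt\kappa$, the next factor is at most $3(1+k/\sqrt\kappa)$. Their product is less than $64(1+k/\sqrt\kappa)$.

\textit{Second bound.} By~\eqref{pyth}, $\ip x{\rb_j}=\eb_j^2$. With Lemma~\ref{lem:cg} we obtain
\[
E_k^2=\frac{\ip xs}{M_k}\le\|x\|M_k^{-1/2}=\|x\|\min_{y\in\K_k}\|b-Ay\| .
\]
The minimum is bounded by a standard Chebyshev argument, see for instance~\cite{nem}. Let $C_{k+1}$ be the Chebyshev polynomial of degree $k+1$, and define $p$ by $\lambda p(\lambda)=\lmax\big(1-C_{k+1}(1-2\lambda/\lmax)\big)/(2(k+1)^2)$. Then $\deg p=k$, $p(0)=1$, and $|\lambda p(\lambda)|\le\lmax/(k+1)^2$ on $[0,\lmax]$. So the minimum is at most $\|p(A)Ax\|\le\lmax\|x\|/(k+1)^2$.
\end{proof}

\begin{theorem}\label{thm:rate}
Let $A$ be SPD, $\dim\K_{k+1}=k+1$, and let $\Phi$ be as in~\eqref{rateintro}.
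\begin{enumerate}
\item If $\Omega$ is a Gaussian sketch with $\ell\ge k$ rows and $\delta\in(0,1)$, then with probability at least $1-\delta$,
\[
\|x-x_k\|_A\le\frac1\delta\min\Big\{49\,\Phi\,\rho^k\|x\|_A,\ \frac{6\sqrt\lmax\,\|x\|}{k+1}\Big\}.
\]
\item If $\Omega$ is an $\epsilon$-embedding of $\K_{k+1}$ with $\epsilon<1$, then for some $j\le k$ the estimate $x_j$ exists and
\[
\|x-x_j\|_A\le\sqrt{\frac{1+\epsilon}{1-\epsilon}}\,\min\Big\{8\Big(1+\frac k{\sqrt\kappa}\Big)^{\frac12}\rho^k\|x\|_A,\ \frac{\sqrt\lmax\,\|x\|}{k+1}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
From $\tau_k\le M_kE_k^2$, $M_k\le\kappa m_k$ and Proposition~\ref{prop:rate},
\[
\sigma_k^2\le\frac{\kappa}{\kappa+\ell-k}E_k^2\le64\,\frac{\kappa+k\sqrt\kappa}{\kappa+\ell-k}\,\rho^{2k}\|x\|_A^2\le64\,\Phi^2\rho^{2k}\|x\|_A^2 .
\]
On the event~\eqref{upper}, the first bound of item 1 follows from~\eqref{cgbound} and $4+36\cdot64<49^2$. On the same event, the second follows from~\eqref{uppermean} and Proposition~\ref{prop:rate}. Item 2 combines Theorem~\ref{thm:mean} with Proposition~\ref{prop:rate}.
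\end{proof}

To count iterations, fix a relative accuracy $\mathrm{tol}\in(0,1)$ and put $\Lambda=\log\frac{49}{\delta\,\mathrm{tol}}$. Since $\rho\le\ee^{-2/\sqrt\kappa}$ and $\Phi^2\le1+k/\sqrt\kappa$, the Gaussian estimate $x_k$ attains this accuracy with probability at least $1-\delta$ when
\[
\ell\ge k\ge\frac{\sqrt\kappa}2\Big(\Lambda+\frac12\log(1+\Lambda)\Big).
\]
As $\mathrm{tol}\to0$, the leading term is the one that~\eqref{cgbound} gives for CG. There is no term $\sqrt\kappa\log\kappa$, which~\eqref{known} or~\eqref{gaussquasi} would produce.

The probabilities above refer to one prescribed step. If a single Gaussian sketch is used for the steps $k\le k_{\max}\le\ell$, the expected proportion of steps that violate item 1 is at most $\delta$. A bound for all these steps at once follows by replacing $\delta$ with $\delta/k_{\max}$.

\section{Extremal systems}\label{sec:extremal}

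We close with explicit systems showing that~\eqref{rateintro} and~\eqref{gaussquasi} are sharp up to constant factors at a fixed confidence level, and that~\eqref{sharp} is exactly sharp. Here $k\ge1$ and $\kappa>1$ are given, and $\rho$ and $\Phi$ are computed from this $\kappa$. Each matrix has order $k+1$ and condition number at most $\kappa$. Appending a diagonal block to $A$ and zeros to $b$ makes $n$ arbitrarily large and the condition number exactly $\kappa$, without affecting the errors.

Each matrix is tridiagonal, with nonzero off-diagonal entries, in an orthonormal basis whose first vector is $b$. Hence $\K_j$ is spanned by the first $j$ basis vectors, and $\vb_j$ is the $j$-th basis vector up to sign.

\subsection{Worst-case convergence rate}

\begin{theorem}\label{thm:lower}
For every $k\ge1$ and $\kappa>1$ there is an SPD system of condition number at most $\kappa$ with the following property. For every $\ell\ge k$ and $\delta\in(0,1)$, a Gaussian sketch with $\ell$ rows gives, with probability at least $1-\delta$,
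\[
\|x-x_k\|_A\ge\frac\delta{17}\,\Phi\,\rho^k\|x\|_A .
\]
\end{theorem}
\begin{proof}
Number the coordinates from $0$ to $k$, let $b=(1,0,\dots,0)^t$, and define the symmetric matrix $A$ by
\[
\ip{Ay}y=(1-\rho)^2\|y\|^2+\rho\Big[\sum_{j=0}^{k-2}(y_j-y_{j+1})^2+\big(\sqrt{1-\rho}\,y_{k-1}-y_k\big)^2+2y_k^2\Big].
\]
The bracket lies between $0$ and $4\|y\|^2$. So the spectrum is contained in $[(1-\rho)^2,(1+\rho)^2]$, and the condition number is at most $\kappa$.

The leading $k\times k$ block of $A$ is $\mathrm{tridiag}(-\rho,1+\rho^2,-\rho)$ with $\rho$ subtracted from its first diagonal entry and $\rho^2$ from its last. Its inverse has the entries
\[
\Gamma_{ij}=\frac{\rho^{|i-j|}+\rho^{i+j+1}}{1-\rho^2},\qquad0\le i,j<k .
\]
Indeed, when extended to $i=-1$ and $i=k$, this formula satisfies $\Gamma_{-1,j}=\Gamma_{0j}$, $\Gamma_{kj}=\rho\Gamma_{k-1,j}$, and $-\rho\Gamma_{i-1,j}+(1+\rho^2)\Gamma_{ij}-\rho\Gamma_{i+1,j}$ equals $1$ if $i=j$ and $0$ otherwise.

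The nonzero coordinates of $\xb_k$ are $\Gamma_{i0}=\rho^i/(1-\rho)$, $i<k$, and the last off-diagonal entry of $A$ is $-\rho\sqrt{1-\rho}$. Therefore $\|\rb_k\|=\rho^k/\sqrt{1-\rho}$, and
\[
m_k=(1-\rho)\rho^{-2k},\qquad\eb_0^2-\eb_k^2=\ip b{\xb_k}=\frac1{1-\rho},\qquad\tau_k=\tr\Gamma\ge\frac k{1-\rho^2}.
\]
For $j<k$, Lemma~\ref{lem:cg} gives $\Gamma_{jj}=m_j|\ip{\rb_j}{\xb_k}|=\sqrt{m_j}\,\Gamma_{j0}$. Hence
\[
\sqrt{m_j}=\frac{1+\rho^{2j+1}}{(1+\rho)\rho^j}\le\rho^{-j},\qquad M_{k-1}\le\frac{\rho^{2-2k}}{1-\rho^2}.
\]
Next, $m_k\eb_k^2=(A^{-1})_{kk}=\max_{y\ne0}y_k^2/\ip{Ay}y$. This number lies in $[1/3,1]$, because $A_{kk}=1+\rho+\rho^2\le3$ and $\ip{Ay}y\ge(1+\rho^2)y_k^2$. Consequently
\[
\eb_0^2\le\frac2{1-\rho},\qquad\eb_k^2\ge\frac{\rho^{2k}}{3(1-\rho)}\ge\frac{\rho^{2k}\eb_0^2}6 .
\]
We insert these estimates in~\eqref{sigma}. Using $1-\rho^2\le4/\sqrt\kappa$ and $2\rho^2/(1-\rho)\le\sqrt\kappa-1\le(\kappa-1)/\sqrt\kappa$,
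\[
\frac{\sigma_k^2}{\rho^{2k}\eb_0^2}\ge\frac k{2\nu(1-\rho^2)+2\rho^2/(1-\rho)}\ge\frac{k\sqrt\kappa}{8\nu+\kappa-1}\ge\frac{k\sqrt\kappa}{8(\kappa+\ell-k)} .
\]
Thus $\eb_k^2+\sigma_k^2\ge\Phi^2\rho^{2k}\eb_0^2/8$. The theorem follows from~\eqref{lower} and $36\cdot8<17^2$.
\end{proof}

\subsection{Worst-case quasi-optimality constants}

\begin{proposition}\label{prop:gaussex}
For every $k\ge1$ and $\kappa>1$ there is an SPD system of condition number at most $\kappa$ such that, for every $\ell\ge k$ and $\delta\in(0,1)$, a Gaussian sketch with $\ell$ rows gives, with probability at least $1-\delta$,
\[
\|x-x_k\|_A^2\ge\Big(1+\frac{\delta^2}{72}\,\frac{k\kappa}{\ell-k+1}\Big)\|x-\xb_k\|_A^2 .
\]
\end{proposition}
\begin{proof}
Choose $\kappa'$ with $\max(1,\kappa/2)<\kappa'<\kappa$. Let $A$ be tridiagonal with diagonal $(1,\dots,1,\kappa')$ and off-diagonal entries $h>0$, and let $b$ be the first coordinate vector. For small $h$, the matrix is SPD with condition number less than $\kappa$. As $h\to0$ we have $\|\rb_j\|=h^j/\det\Hb_j\sim h^j$ for $1\le j\le k$, so $M_k/m_k\to1$. Also $\tau_k\to k$, and $m_k\eb_k^2$, which is the last diagonal entry of $A^{-1}$, tends to $1/\kappa'$. Fix $h$ so small that $\tau_k/(M_k\eb_k^2)\ge k\kappa/2$. Then $\sigma_k^2\ge\tau_k/(\nu M_k)\ge k\kappa\,\eb_k^2/(2\nu)$ for all $\ell\ge k$, and~\eqref{lower} applies.
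\end{proof}

So when $\kappa$ is large, a sampling size of order $k\kappa$ is both sufficient and necessary for a Gaussian ROPM to be within a fixed factor of CG at step $k$, with a fixed probability, on every system. Theorem~\ref{thm:rate} shows that the worst-case rate of CG needs no such sampling size.

\begin{proposition}\label{prop:sharpex}
Let $k\ge1$, $\kappa>1$, $0<\epsilon<1$, and let $\eta$ be as in Proposition~\ref{prop:sharp}. Consider all SPD systems of condition number at most $\kappa$ with $\dim\K_{k+1}=k+1$, and all $\epsilon$-embeddings of $\K_{k+1}$ for which $x_k$ exists. The supremum of $\|x-x_k\|_A/\|x-\xb_k\|_A$ equals $(1+\kappa\eta^2)/(1-\kappa\eta^2)$ if $\kappa\eta^2<1$, and is infinite otherwise.
\end{proposition}
\begin{proof}
The upper bound is Proposition~\ref{prop:sharp}. Let $\psi=\frac12\arcsin\epsilon$, so that $\eta=\tan\psi$, and let $1<\kappa'<\min(\kappa,\eta^{-2})$. In $\R^{k-1}\times\R^2$, complete the first $k-1$ coordinate vectors $f_1,\dots,f_{k-1}$ to an orthonormal basis by
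\[
f_k=(0,\sin\psi,\cos\psi),\qquad f_{k+1}=(0,\cos\psi,-\sin\psi).
\]
Take $b=f_1$,
\[
A=\mathrm{diag}(I_{k-1},\kappa',1)+h\sum_{j=1}^{k-1}\big(f_jf_{j+1}^t+f_{j+1}f_j^t\big),
\]
and any $\Omega$ with $\Omega^t\Omega=\mathrm{diag}\big(I_{k-1},\big[\begin{smallmatrix}1&-\epsilon\\-\epsilon&1\end{smallmatrix}\big]\big)$, which is an $\epsilon$-embedding. For small $h>0$, the matrix $A$ is SPD with condition number less than $\kappa$. It is tridiagonal in the basis $(f_j)$, and its last off-diagonal entry is $(\kappa'-1)\sin\psi\cos\psi\ne0$.

The vector $q=(0,\cos\psi,\sin\psi)$ satisfies $\ip{\Omega q}{\Omega f_k}=\sin2\psi-\epsilon=0$, so $q\perp^\Omega\K_k$. As $h\to0$, the left side of~\eqref{cosine} tends to
\[
\frac{\cos^2\psi/\kappa'-\sin^2\psi}{\cos^2\psi/\kappa'+\sin^2\psi}=\frac{1-\kappa'\eta^2}{1+\kappa'\eta^2}>0 .
\]
Letting $\kappa'$ increase to $\min(\kappa,\eta^{-2})$ proves both claims.
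\end{proof}

For $k=1$ and $\kappa'=\eta^{-2}$, the same construction makes the left side of~\eqref{cosine} vanish, so $x_1$ does not exist. The existence statement in~\cite[Lemma 3.1]{tgb} therefore needs a further hypothesis, such as that of Proposition~\ref{prop:sharp}. The example also shows that Theorem~\ref{thm:main} cannot follow from the embedding property alone. Whether it has an analogue for subsampled Hadamard or sparse sketches is a question that we leave open.

\end{document}
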